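\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\est}[1]{[\![#1]\!]}

\begin{document}

\title{Learning to Deceive a Population of Attackers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A defender who uses deception usually faces many attackers with different preferences, and she cannot tell which of them launched a given attack. The learning guarantee of Shi et al.\ for the feature deception problem covers a single logit attacker. We consider an arbitrary mixture of $k$ such attackers, with $n$ targets, $m$ binary or continuous features, and weight vectors of $L^1$ norm at most $W$.
(1) We prove that $\poly(k,m,n,W,1/\epsilon)$ anonymous attacks suffice to learn the attack distribution of every feature configuration within $\epsilon$. No separation, genericity or minimum-probability assumption is needed, and certified predictions take polynomial time.
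(2) The same data determine a near-optimal deception strategy for every choice of losses, costs and budget.
(3) We show that recovering the attacker types takes exponentially many attacks, that non-adaptive experiments take superpolynomially many, and that a polynomial dependence on $W$ is necessary.
In the language of discrete choice, latent-class logit models are uniformly learnable from one designed choice per respondent, with fully polynomial sample complexity.
\end{abstract}

\section{Introduction}

A network is attacked by many parties at once. An espionage group looks for databases, while a botnet operator looks for unpatched workstations. The defender can mislead them by changing how her machines appear, but a disguise that repels one attacker may attract another. Her logs record which machine was attacked and rarely say by whom.

Shi et al.~\cite{shi} formalized such disguises as the \emph{feature deception problem (FDP)}. An attacker chooses a target with probability proportional to a score of its observed features. The defender learns the score, for instance on a network of honeypots, and then plans against it. For one attacker with a log-linear score, they prove a guarantee that is \emph{uniform} over feature configurations. Uniformity matters because a planner will exploit any configuration on which the model is too optimistic. For a group of attackers they propose to fit one average model, and they list multiple attacker types among the limitations of their work.

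An average model can miss the whole value of deception. Suppose there is one feature, to which half of the attackers give weight $W$ and half give weight $-W$. On every two-target network the attacks split evenly. The fitted weight is therefore zero, and deception appears useless. Yet a valuable target with feature value $1/2$, placed between decoys with values $0$ and $1$, is attacked with probability below $e^{-W/2}$.

The natural remedy is to recover the $k$ types, but we show that this takes exponentially many attacks. One could instead fit a mixture to data from a fixed set of experiments. This also fails: two populations can be almost indistinguishable on all but a tiny fraction of configurations, and still call for opposite deception strategies. The question is whether the defender can find all the configurations that matter without ever learning who the attackers are.

\begin{table}[t]
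\centering
\begin{tabular}{l c c}
\hline
 & \textbf{Shi et al.~\cite{shi}} & \textbf{This paper}\\ \hline
Attacker types & one & any $k$, at cost $\poly(k)$\\
Smallest attack probability $\rho$ & factor $1/\rho$, possibly $e^{\Omega(W)}$ & replaced by $\poly(W)$\\
Learned uniformly & score function & attack distribution\\
Configurations deployed & $m$, fixed in advance & polynomially many, adaptive\\ \hline
\end{tabular}
\caption{Learning guarantees in FDP.}
\label{tab:compare}
\end{table}

\textbf{Our Contributions\,\,} We show that she can (Table~\ref{tab:compare}). First, we give a learner whose sample complexity is polynomial in all parameters and whose error is small on every configuration. It represents a configuration by its \emph{race density}, a vector in a Hilbert space that depends on the unknown population. These vectors are never observed, but their inner products can be measured on honeynets containing duplicated targets. From the inner products, a convex program either certifies a prediction or identifies a new experiment, and the second outcome occurs only polynomially many times. The learner also tolerates a limited amount of data poisoning.
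Second, we derive an end-to-end guarantee for planning. Approximate planning against a population is NP-hard even when the population is known, while the whole pipeline for an unknown population runs in polynomial time with an NP oracle.
Third, we prove three lower bounds that explain the form of the result.

\section{Feature Deception Against a Population}

We use the model of~\cite{shi}, with the single attacker replaced by a distribution over attackers.

\paragraph{Features}
A target displays a vector in $X=X_1\times\dots\times X_m$, where each $X_l$ is $\{0,1\}$ or $[0,1]$. A \emph{configuration} is a tuple $x=(x_1,\dots,x_\nu)$ of such vectors, not necessarily distinct.

\paragraph{Attacker strategies}
An attacker of \emph{type} $w\in\mathbb R^m$ has score function $f_w(z)=\exp(w\cdot z)$. He attacks target $i$ with probability
\[
D^x_w(i)=\frac{f_w(x_i)}{Z_x(w)},\qquad\text{where } Z_x(w)=\sum_j f_w(x_j).
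\]
The \emph{population} is an unknown distribution $\mu$ on at most $k$ types, each with $\|w\|_1\le W$. The defender knows the bounds $k$ and $W\ge1$. Types may be arbitrarily close and arbitrarily rare. The attack distribution is $D^x=\E_{w\sim\mu}D^x_w$.

\paragraph{Defender strategies}
The production network has $n$ targets with losses $u_i\in[-1,1]$. The defender chooses a configuration $x$ from a feasible set to minimize $U(x)=\sum_i u_iD^x(i)$. In~\cite{shi} this set is given by linear constraints and a weighted $L^1$ budget on the changes to the actual features. Our sample bounds hold for any feasible set.

\paragraph{Observations}
The defender learns by deploying \emph{honeynets}. As in~\cite{shi}, a honeynet is not subject to the constraints of the production network and may have a different number of targets. An attack on a honeynet $x$ is an independent sample from $D^x$. The attacker's type is hidden, and no two attacks are known to come from the same attacker.

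\section{Learning the Population's Behavior}
\label{sec:learn}

We call a prediction $\hat D^x$ \emph{accurate} if $\|\hat D^x-D^x\|_1\le\epsilon$. Below, $\poly$ denotes a polynomial in $k,m,n,W,1/\epsilon$, and $\tilde O$ hides polylogarithmic factors in these parameters.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1/2]$. There is a learner that observes at most $\poly\cdot\log(1/\delta)$ attacks. It collects them in $\tilde O(k(m+n)W)$ batches, on $\poly$ honeynets of $O(n\log(kmnW/\epsilon))$ targets each. It can run in either of the following modes, and succeeds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] It receives an adaptively chosen sequence of configurations with at most $n$ targets, and answers each with an accurate prediction in time $\poly\cdot\log(1/\delta)$. The bounds above apply to the entire sequence, however long it is.
\item[(b)] It outputs a polynomial-time predictor that uses no further data and is accurate on all configurations with at most $n$ targets. Constructing this predictor takes polynomial time given an NP oracle.
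\end{enumerate}
\end{theorem}

The proof has three parts. We first define race densities and show that they have measurable inner products and nearly lie in a low-dimensional space. We then give a predictor that may fail but is never wrong. Finally, we bound the number of failures.

We begin with a reduction. Round every feature down to a multiple of $1/Q$, where $Q=\lceil 2W/\epsilon\rceil$. This changes each $w\cdot x_i$ by some $\Delta_i$ with $|\Delta_i|\le\epsilon/2$. Along the segment between the two configurations, the derivative of $D_w^x$ has $L^1$ norm equal to the mean absolute deviation of $\Delta_i$ under $D^x_w$, which is at most $\epsilon/2$. After reordering the targets, it therefore suffices to estimate $D^y(1)$ within $\epsilon/(2n)$ for configurations $y$ on this grid.

For a precision $\lambda\le1/2$, define
\[
d=k\,\lceil 2\log_2(4/\lambda)\rceil\,\lceil 3W+\log_2n+2\rceil,\qquad C=2d,\qquad \alpha=2C\lambda,\qquad \beta=5mC^2\alpha .
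\]
We take $\lambda$ to be the largest power of $1/2$ for which
\begin{equation}\label{eq:lambda}
100\,mn^2C^4\lambda\le\epsilon .
\end{equation}
Since $C$ grows only logarithmically in $1/\lambda$, we have $1/\lambda\le\poly$.

\subsection{Race Densities}

A logit choice can be viewed as a race~\cite{yellott,caron}. Each target has an exponential clock whose rate is its score, and the first clock to ring determines the attack. We keep the time of the race as a second hidden variable. Let $\mathcal H$ be the space $L^2(\mu\otimes dt/t)$, where $t\in(0,\infty)$, and write $\|\cdot\|$ for its norm. The \emph{race density} of a configuration $y$ is
\[
g_y(w,t)=t\,f_w(y_1)\,e^{-tZ_y(w)} .
\]
Integrating over $t$ gives
\begin{equation}\label{eq:race}
\int_0^\infty g_y\,\frac{dt}t=D^y_w(1),\qquad
\int_0^\infty g_y\,g_{y'}\,\frac{dt}t=\frac{f_w(y_1)f_w(y'_1)}{(Z_y(w)+Z_{y'}(w))^2}.
\end{equation}
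In particular, $\int g_y^2\,dt/t\le 1/4$ for every $w$.

The second quantity in~\eqref{eq:race} is a product of two attack probabilities of the \emph{same} attacker. The next lemma measures its expectation although no attacker is seen twice.

\begin{lemma}\label{lem:gram}
Let $y,y'$ have at most $n$ targets, let $\xi\in(0,1)$, and put $r=\lceil\log_2(2/\xi)\rceil$. There are $r+1$ honeynets, each with at most $(2n+1)r$ targets and one designated event, such that estimates of the event probabilities within $\xi^2/(16r)$ yield $\langle g_y,g_{y'}\rangle$ within $\xi$.
\end{lemma}

\begin{proof}
Let $p=f_w(y_1)/(Z_y+Z_{y'})$, $p'=f_w(y'_1)/(Z_y+Z_{y'})$ and $s=p'/r$. Then $\langle g_y,g_{y'}\rangle=\E[pp']$. For $j=0,\dots,r$, honeynet $j$ consists of $r$ copies of $y$, $r$ copies of $y'$, and $j$ further copies of the target $y'_1$. Let $\pi_j$ be the probability that the attack hits the first target of one of the $r$ copies of $y$. Then
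\[
\pi_j=\E\Big[\frac{p}{1+js}\Big],\qquad\text{so}\qquad \frac rj(\pi_0-\pi_j)=\E\Big[\frac{pp'}{1+js}\Big]\quad\text{for } j\ge1 .
\]
We use the partial fraction identity
\[
\sum_{j=0}^r(-1)^j\binom rj\frac1{1+js}=\prod_{j=1}^r\frac{js}{1+js}.
\]
Its right side lies in $[0,2^{-r}]$ because $js\le1$. Multiplying by $pp'$ and taking expectations,
\[
\Big|\E[pp']-\sum_{j=1}^r(-1)^{j-1}\binom rj\frac rj(\pi_0-\pi_j)\Big|\le2^{-r}\le\xi/2 .
\]
Since $2^r\le4/\xi$, the errors in the $\pi_j$ add at most $2r2^r\cdot\xi^2/(16r)\le\xi/2$. \qed
\end{proof}

The following lemma is the only place where the number of types is used.

\begin{lemma}\label{lem:dim}
There is a $d$-dimensional subspace $V\subseteq\mathcal H$ such that $g_y$ is within distance $\lambda$ of $V$ for every $y$ with at most $n$ targets.
\end{lemma}

\begin{proof}
Let $\psi_j(s)=s^{j+1}e^{-s}/j!$. Then $\int\psi_j^2\,ds/s=(2j+1)\binom{2j}{j}4^{-j-1}\le2^j$. Fix a type $w$, and write $Z_y(w)=2^b(1-a)$ with $b$ an integer and $0\le a<1/2$. Since $Z_y(w)\in[e^{-W},ne^W]$, at most $3W+\log_2n+2$ values of $b$ occur. Expanding $e^{a2^bt}$ gives
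\[
g_y(w,t)=D^y_w(1)\,(1-a)\sum_{j\ge0}a^j\,\psi_j(2^bt).
\]
The terms with $j\ge J=\lceil2\log_2(4/\lambda)\rceil$ have total $L^2(dt/t)$ norm at most $\sum_{j\ge J}2^{-j/2}\le\lambda$. Thus we may take any $d$-dimensional $V$ that contains the functions $\mathbf 1[w=w']\,\psi_j(2^bt)$, for all types $w'$, all $j<J$ and all $b$ that occur. \qed
\end{proof}

A \emph{combination} is a formal finite sum $P=\sum_yc_yg_y$, and its \emph{weight} is $|P|=\sum_y|c_y|$. We also regard $P$ as an element of $\mathcal H$. Attack probabilities are integrals over $t$, so we need the norm
\[
\|P\|_*=\Big(\E_w\Big[\Big(\int_0^\infty|P(w,t)|\,\frac{dt}t\Big)^2\Big]\Big)^{1/2}.
\]

\begin{lemma}\label{lem:l1}
Every combination satisfies $\|P\|_*\le C\|P\|+2\lambda|P|$.
\end{lemma}

\begin{proof}
The interval $I=[\lambda e^{-W},e^W/\lambda]$ has $dt/t$-measure $2W+2\ln(1/\lambda)\le C$. By Cauchy--Schwarz, it contributes at most $\sqrt C\,\|P\|$. Below $I$, each $g_y$ has integral at most $\lambda$, since $g_y\le te^W$. Above $I$, its integral is at most $e^{-1/\lambda}\le\lambda$, since $Z_y\ge e^{-W}$. \qed
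\end{proof}

\subsection{A Predictor That Certifies Its Answers}

Any configuration can be built by setting features one at a time and then adding targets one at a time. Both steps act linearly on race densities. We write $g_z$ for the race density of the one-target configuration $(z)$.

\paragraph{Setting a feature}
If $z_l=0$ and $a\in X_l$, let $A_{l,a}g_z=g_{z+ae_l}$, where $e_l$ is the $l$-th unit vector. Extend $A_{l,a}$ linearly to combinations of such densities. As functions, $(A_{l,a}P)(w,t)=P(w,te^{aw_l})$. The measure $dt/t$ is invariant under scaling, so
\begin{equation}\label{eq:shift}
\|A_{l,a}P\|=\|P\| .
\end{equation}

\paragraph{Adding a target}
Let $g_y*g_z=g_{(y,z)}$, where $(y,z)$ is $y$ with the target $z$ appended, and extend $*$ bilinearly. Put
\[
h_z(w,t)=e^{-tf_w(z)}=\int_t^\infty g_z(w,s)\,\frac{ds}s\in[0,1].
\]
Then $g_{(y,z)}=g_yh_z$. If $F$ is a combination of one-target densities, it follows that $(P*F)(w,t)=P(w,t)\int_t^\infty F(w,s)\,ds/s$. For every $t$, the last integral differs from $h_z(w,t)$ by at most $\int_0^\infty|F-g_z|\,ds/s$. Applying $\int g_y^2\,dt/t\le1$ to each term of $P$, we obtain
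\begin{equation}\label{eq:add}
\|P*F-Ph_z\|\le|P|\cdot\|F-g_z\|_* .
\end{equation}

\paragraph{Dictionaries}
The learner keeps a set $S_l$ of grid configurations for each \emph{level} $l=0,\dots,m+n-1$. For $l\le m$, the members of $S_l$ are single targets whose features after the $l$-th are zero. For $j\ge2$, the members of $S_{m+j-1}$ have $j$ targets. Initially $S_0=\{0\}$ and the other sets are empty. Let $B_l$ be the set of combinations over $S_l$ of weight at most $C$.

The \emph{table} consists of the members of all $S_l$ and their one-step extensions. For $1\le l\le m$, these are the targets $z+ae_l$ with $z\in S_{l-1}$ and $a$ a grid value in $X_l$. For $m<l\le m+n-1$, they are the configurations $(y,z)$ with $y\in S_{l-1}$ and $z\in S_m$.

Let $T$ be an upper bound on the size of the table, to be fixed later, and let $\xi=\lambda^2/(2T)$. The learner holds a symmetric estimate $\hat K$ of the Gram matrix of the densities in the table, and an estimate $\hat q_y$ of $D^y(1)$ for each $y$ in the table. We call the estimates \emph{valid} if every entry has error at most $\xi$. For a combination $P$ over the table with coefficient vector $c$, define
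\[
\est P=\big(c^{\top}(\hat K+\tfrac12\lambda^2 \mathrm{Id})\,c\big)^{1/2}.
\]
If the estimates are valid, the error in $\hat K$ has operator norm at most $T\xi=\lambda^2/2$. Hence $\est\cdot$ is a seminorm, and
\begin{equation}\label{eq:est}
\|P\|\le\est P\le\|P\|+\lambda|P| .
\end{equation}

Algorithm~\ref{alg:predict} tries to follow the construction of $y$ inside the dictionaries. Every expression that it evaluates is a combination over the table. Its minimizations are convex programs over products of $L^1$ balls. With valid estimates they can be solved deterministically to the stated accuracy in polynomial time, for example by projected subgradient descent.

\begin{algorithm}[t]
\For{$j=1,\dots,\nu$}{
With $F_0=g_0$, choose $F_l\in B_l$ for $l=1,\dots,m$ to minimize $\max_l\est{F_l-A_{l,y_{jl}}F_{l-1}}$, up to additive error $\alpha$.\\
\lIf{the value exceeds $4\alpha$}{\Return \textsc{Fail}}
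Let $F^j=F_m$.
}
With $G_1=F^1$, choose $G_j\in B_{m+j-1}$ for $j=2,\dots,\nu$ to minimize $\max_j\est{G_j-G_{j-1}*F^j}$, up to additive error $\beta$.\\
\lIf{the value exceeds $3\beta$}{\Return \textsc{Fail}}
\Return $\sum_{y'}c_{y'}\hat q_{y'}$, where $G_\nu=\sum_{y'}c_{y'}g_{y'}$.
\caption{\textsc{Predict}$(y_1,\dots,y_\nu)$}\label{alg:predict}
\end{algorithm}

\begin{lemma}\label{lem:sound}
If the estimates are valid and \textsc{Predict}$(y)$ does not fail, its output is within $\epsilon/(2n)$ of $D^y(1)$.
\end{lemma}

\begin{proof}
By~\eqref{eq:shift} and~\eqref{eq:est}, each of the $m$ steps in the first program adds at most $4\alpha$ to the error. Thus
\begin{equation}\label{eq:stage1}
\|F^j-g_{y_j}\|\le4m\alpha .
\end{equation}
Combining this with~\eqref{eq:add} and Lemma~\ref{lem:l1}, every $P$ of weight at most $C$ satisfies
\begin{equation}\label{eq:mult}
\|P*F^j-Ph_{y_j}\|\le C\big(4mC\alpha+2\lambda(C+1)\big)\le\beta .
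\end{equation}
Let $g_{\le j}$ be the race density of $(y_1,\dots,y_j)$. Since $g_{\le j}=g_{\le j-1}h_{y_j}$ and $0\le h_{y_j}\le1$,
\[
\|G_j-g_{\le j}\|\le3\beta+\beta+\|G_{j-1}-g_{\le j-1}\| .
\]
Therefore $\|G_\nu-g_y\|\le4n\beta$. By~\eqref{eq:race} and Lemma~\ref{lem:l1}, the output differs from $D^y(1)$ by at most
\[
\|G_\nu-g_y\|_*+C\xi\le4nC\beta+2\lambda(C+1)+C\lambda\le5nC\beta=50\,mnC^4\lambda .
\]
By~\eqref{eq:lambda}, this is at most $\epsilon/(2n)$. \qed
\end{proof}

We next describe what a failure reveals. For $1\le l\le m$, the \emph{parts} of $y$ at level $l$ are the targets $y_j$ with all features after the $l$-th set to zero. For $2\le j\le\nu$, its part at level $m+j-1$ is the prefix $(y_1,\dots,y_j)$. A part at level $l$ is \emph{covered} if its race density is within distance $\alpha$ of $B_l$.

\begin{lemma}\label{lem:complete}
If the estimates are valid and all parts of $y$ are covered, then \textsc{Predict}$(y)$ does not fail.
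\end{lemma}

\begin{proof}
In the first program, let each $F_l$ be within $\alpha$ of the density of the corresponding part. By~\eqref{eq:shift} and~\eqref{eq:est}, the objective is at most $2\alpha+2C\lambda=3\alpha$. The computed value is thus at most $4\alpha$, and~\eqref{eq:stage1} and~\eqref{eq:mult} hold for the computed $F^j$.

In the second program, let $G_j$ be within $\alpha$ of $g_{\le j}$ for $j\ge2$. Recall that $G_1$ is within $4m\alpha$ of $g_{\le1}$. By~\eqref{eq:mult} and~\eqref{eq:est},
\[
\est{G_j-G_{j-1}*F^j}\le\alpha+4m\alpha+\beta+\lambda(C+C^2)\le2\beta .
\]
The computed value is thus at most $3\beta$. \qed
\end{proof}

\subsection{Bounding the Number of Experiments}

When \textsc{Predict}$(y)$ fails, the learner makes an \emph{update}. It adds every part of $y$ to the dictionary of its level and measures the whole table afresh. The next lemma adapts the determinant argument for barycentric spanners~\cite{awerbuch}.

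\begin{lemma}\label{lem:updates}
As long as the estimates are valid, at most $R=\lceil(m+n)\,d\log_2(1/\lambda)\rceil$ updates occur.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the space $V$ of Lemma~\ref{lem:dim}, and let $v_1,\dots,v_d$ be an orthonormal basis of $V$. Define $\mathrm{vol}_l$ as the largest absolute determinant of $d$ vectors from
\[
\{\Pi g_y: y\in S_l\}\cup\{\lambda v_1,\dots,\lambda v_d\}.
\]
It never decreases. By Hadamard's inequality it lies in $[\lambda^d,1]$.

Suppose that an update adds a part $y'$ at level $l$, and that $\mathrm{vol}_l$ grows by a factor of at most two. Let $b_1,\dots,b_d$ attain $\mathrm{vol}_l$ before the update. By Cramer's rule, $\Pi g_{y'}=\sum_ic_ib_i$ with all $|c_i|\le2$. Replace each $b_i=\Pi g_y$ by $g_y$, and each $b_i=\lambda v_j$ by zero. Each vector moves by at most $\lambda$. The result is a member of the old $B_l$ within distance $(2d+1)\lambda\le\alpha$ of $g_{y'}$. So $y'$ was already covered.

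By Lemma~\ref{lem:complete}, every update adds an uncovered part. It therefore more than doubles some $\mathrm{vol}_l$. This can happen at most $d\log_2(1/\lambda)$ times at each level. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
The learner measures the initial table and makes at most $R$ updates. An update adds at most $n$ configurations per level, so we may take $T=(m+n)nR\,(nR+Q+2)$. This fixes $\xi$, the number $r$ of Lemma~\ref{lem:gram}, and the tolerance $\tau=\xi^2/(16r)$. We have $R=\tilde O(k(m+n)W)$, $r=O(\log(kmnW/\epsilon))$ and $1/\tau\le\poly$.

One measurement of the table is one batch, and it involves at most $(r+2)T^2$ honeynets. On each of them the learner observes $O(\tau^{-2}\log(RrT/\delta))$ fresh attacks. Apply Hoeffding's inequality conditionally on the earlier batches, and take a union bound. With probability at least $1-\delta$, every empirical frequency in every batch is within $\tau/2$ of its probability. By Lemma~\ref{lem:gram}, all estimates are then valid. We assume this event, so by Lemma~\ref{lem:updates} the limit of $R$ updates is never exceeded.

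In mode (a), the learner rounds the configuration and calls \textsc{Predict} once for each target. If a call fails, it makes an update and repeats the call. All parts now belong to the dictionaries, so the second call succeeds by Lemma~\ref{lem:complete}. Every answer is accurate by Lemma~\ref{lem:sound}.

In mode (b), the learner searches for a grid configuration with at most $n$ targets on which \textsc{Predict} fails. This is an NP search problem, and it requires no attacks. If there is such a configuration, the learner makes an update and searches again. After at most $R$ updates there is none, and Lemma~\ref{lem:sound} applies to every grid configuration. \qed
\end{proof}

The learner uses its data only through frequencies of limited precision. This gives a counterpart of the poisoning guarantee in~\cite{shi}.

\begin{theorem}\label{thm:poison}
There is $\gamma\ge1/\poly$ such that Theorem~\ref{thm:main} still holds if an adversary changes a $\gamma$ fraction of the attacks on each honeynet in each batch. It also holds if the attacks on each deployed honeynet $x$ are drawn from any distribution within total variation distance $\gamma$ of $D^x$.
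\end{theorem}

\begin{proof}
Take $\gamma=\tau/2$. In both cases every frequency stays within $\tau$ of its probability under $\mu$, which is all that Lemma~\ref{lem:gram} requires. \qed
\end{proof}

For the classical mixture model on a list of items, the dependence on $W$ disappears.

\begin{corollary}\label{cor:items}
Consider any mixture of $k$ multinomial logit models on $n$ items, with arbitrary positive scores. Suppose that a queried slate may contain repeated items. Then $\poly(k,n,1/\epsilon)\log(1/\delta)$ adaptive samples suffice to learn the choice distributions of all $2^n-1$ slates within $L^1$ error $\epsilon$, with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
After rounding, the proof of Theorem~\ref{thm:main} uses two facts about scores. They lie in $[e^{-W},e^W]$, and setting a feature multiplies the score by a factor that does not depend on the other features. So the proof applies to a single feature whose $n$ values are the items, with the score of item $0$ normalized to one.

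For each type, sort the logarithms of the scores, and shrink every consecutive gap larger than $L$ to $L$. The new mixture has $W\le nL$. Consider a slate of size $s$. The entries separated from its best entry by a shrunk gap have total probability at most $se^{-L}$, both before and after the change. The other entries keep their score ratios. The choice distribution therefore moves by at most $se^{-L}$ in total variation. Both $s$ and $1/\gamma$ are at most $\poly(k,n,L,1/\epsilon)$, so some $L=O(\log(kn/\epsilon))$ gives $se^{-L}\le\min\{\gamma,\epsilon/4\}$. Now apply Theorem~\ref{thm:poison} to the new mixture with error $\epsilon/2$. \qed
\end{proof}

\section{Computing a Near-Optimal Feature Configuration}

We now turn to planning. A feasible configuration is \emph{$\epsilon$-optimal} if its expected loss is within $\epsilon$ of the minimum. We first record that finding one is hard even when there is nothing to learn. Related hardness results are known for logit-based product design~\cite{akcakus}.

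\begin{theorem}\label{thm:hard}
Finding a $(1/2000)$-optimal configuration is NP-hard, even if $\mu$ is given, $n=3$ and $W=2$.
\end{theorem}

\begin{proof}
Given a graph on $m$ vertices, let $\mu$ pick a random edge $\{a,b\}$ and then one of the types $\pm(e_a-e_b)$ at random. Target 1 has loss $0$ and may display any $z\in\{0,1\}^m$. Targets 2 and 3 have loss $1$ and must display $0$. If $z$ cuts a fraction $\phi$ of the edges, the expected loss is $2/3-c\phi$, where
\[
c=\frac12\Big(\frac e{e+2}+\frac1{1+2e}\Big)-\frac13>0.03 .
\]
A maximum cut has $\phi\ge1/2$. So a $(1/2000)$-optimal configuration approximates the maximum cut within a factor $29/30$. Any constant factor above $16/17$ is NP-hard~\cite{hastad}. \qed
\end{proof}

The next result connects learning and planning. It shows that ignorance of the population costs only polynomially many attacks and polynomial computational overhead.

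\begin{theorem}\label{thm:plan}
With the attacks of Theorem~\ref{thm:main}, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Any planning algorithm that needs only values of $U$ within additive error $\epsilon$ can be run against the unknown population, with polynomial overhead per evaluation.
\item[(b)] One data set yields a $2\epsilon$-optimal configuration for all losses and all feasible sets simultaneously. For the linear and budget constraints of FDP with rational data, learning and planning together take polynomial time with an NP oracle.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\hat U(x)=\sum_iu_i\hat D^x(i)$. An accurate prediction gives $|\hat U(x)-U(x)|\le\epsilon$, so part (a) follows from Theorem~\ref{thm:main}(a).

For part (b), use the predictor of Theorem~\ref{thm:main}(b), which does not depend on the losses or the feasible set. The function $\hat U$ is constant on grid cells, so it has a feasible minimizer $\hat x$. Every feasible $x$ satisfies
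\[
U(\hat x)\le\hat U(\hat x)+\epsilon\le\hat U(x)+\epsilon\le U(x)+2\epsilon .
\]
For FDP constraints, it is in NP to decide whether some grid cell contains a feasible point and has $\hat U$ below a given threshold. Binary search with the oracle then finds $\hat x$. \qed
\end{proof}

\section{Limits of Learning}

For a single attacker, Shi et al.\ recover the weights from experiments fixed in advance. We show that neither aspect of this approach extends to populations, and that the dependence on $W$ in Theorem~\ref{thm:main} cannot be made subpolynomial. A learner is \emph{non-adaptive} if it chooses all its honeynets, possibly at random, before seeing any attack.

\begin{theorem}\label{thm:lower}
The following bounds hold for learners that succeed with probability at least $3/4$.
\begin{enumerate}
\item[(a)] There are two $k$-type populations with $m=W=1$, whose supports are at distance at least $1/(2k)$, that take $\Omega(4^k)$ attacks to distinguish.
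\item[(b)] Let $n=2$, $W=1$ and $\epsilon=50^{-2k}$. A non-adaptive learner needs $\Omega(\min\{m^{(2k-1)/4},e^{\sqrt m/2}\})$ attacks to find an $\epsilon$-optimal configuration. For $m=1/\epsilon$ this is $m^{\Omega(\log m)}$, whereas Theorem~\ref{thm:plan} uses $\poly(m)$ attacks.
\item[(c)] Let $k=1$, $n=2$ and $\epsilon=1/2$. For infinitely many $W$, with $O(\log W)$ binary features, uniform learning on honeynets of size $\poly(W)$ needs $W^{1/2-o(1)}$ attacks.
\end{enumerate}
\end{theorem}

\begin{proof}
For (a) and (b), let $p=2k-1$ and $a_j=j/p-1/2$ for $j=0,\dots,p$. Fix $v$ with $\|v\|_1=1$. Give the type $a_jv$ mass $2^{1-p}\binom pj$. The even indices form a $k$-type population $\mu_+$, and the odd indices form a $k$-type population $\mu_-$. Let $D^x_\pm$ be their attack distributions.

Suppose that $|v\cdot x_i|\le\theta$ for all $i$. For complex $a$ with $|\mathrm{Im}\,a|\le1/\theta$, every score $e^{a\,v\cdot x_i}$ has argument in $[-1,1]$. So $a\mapsto D^x_{av}$ is analytic there, with $L^1$ norm at most $1/\cos1<2$. By Cauchy's estimate, its $p$-th derivative on the real line has $L^1$ norm at most $2\,p!\,\theta^p$. Up to sign, $D^x_+-D^x_-$ is $2^{1-p}$ times a $p$-th finite difference of this map with step $1/p$. Since $p!\le p^p$,
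\begin{equation}\label{eq:tv}
d_{TV}(D^x_+,D^x_-)\le2(\theta/2)^p .
\end{equation}

(a) Take $m=1$ and $v=\theta=1$. By~\eqref{eq:tv}, on every honeynet the two populations can be coupled to agree except with probability $4^{1-k}$. Hence at least $4^{k-1}/2$ attacks are needed.

(b) Let the two targets have losses $1$ and $0$, and let all configurations be feasible. Write $U_\pm$ for the expected loss under $\mu_\pm$, and $\sigma(s)=1/(1+e^{-s})$. Since $\mu_-$ is the reflection of $\mu_+$, we have $U_+(x)+U_-(x)=1$ for all $x$. There are binary configurations with $v\cdot(x_1-x_2)=1$ and with $v\cdot(x_1-x_2)=-1$. So both optimal losses are at most $(1-\Delta)/2$, where
\[
\Delta=2^{1-p}\Big|\sum_{j=0}^p(-1)^j\binom pj\sigma(a_j)\Big|
=2\,\Big|\int_0^\infty\frac{\sin^p(\omega/2p)}{\sinh\pi\omega}\,d\omega\Big| .
\]
The second equality uses $\sigma(s)=\frac12+\int_0^\infty\frac{\sin\omega s}{\sinh\pi\omega}\,d\omega$. The integrand in the display is nonnegative on $[0,2\pi p]$. The interval $[p,p+1]$ contributes at least $2e^{-\pi}(e^{-\pi}\sin\frac12)^p\ge0.086\cdot50^{-p}$. The tail beyond $2\pi p$ has absolute value at most $e^{-2\pi^2p}$. Thus $\Delta\ge0.17\cdot50^{-p}>2\epsilon$, and no configuration is $\epsilon$-optimal for both populations. The learner must therefore distinguish them, for every $v$.

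Now draw $v$ uniformly from $\{\pm1/m\}^m$ and put $\theta=m^{-1/4}$. In a fixed honeynet, let $\phi$ be the fraction of targets with $|v\cdot x_i|>\theta$. Hoeffding's inequality gives $\E\phi\le2e^{-\sqrt m/2}$. Any two scores of one type differ by a factor below two, so deleting these targets changes each $D^x_\pm$ by at most $2\phi$ in total variation. By~\eqref{eq:tv}, $d_{TV}(D^x_+,D^x_-)\le m^{-p/4}+4\phi$. The honeynets are independent of $v$. Hence the number $N$ of attacks satisfies $N(m^{-p/4}+8e^{-\sqrt m/2})\ge1/2$.

(c) Let $s$ be even and $m=s+1$. For $y\in\{-1,0,1\}^s$ put $b(y)=\sum_{l=0}^{s-1}2^ly_l$, which vanishes only at $y=0$. Let $q=\sum_{l<s/2}4^l$ and $Y=\{y:b(y)=q\}$. Each consecutive pair of digits may be $(1,0)$ or $(-1,1)$, so $|Y|\ge2^{s/2}$. With $\kappa=4s^2$, define for $y\in Y$
\[
w^0=\kappa\big((3s2^l)_{l<s},\ 3sq+\tfrac12\big),\qquad
w^y=\kappa\big((3s2^l+y_l)_{l<s},\ 3sq+y\cdot y-\tfrac12\big).
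\]
These vectors have $L^1$ norm at most some $W=O(s^32^s)$.

Up to sign, the difference of two distinct binary vectors is $(y',0)$ with $y'\ne0$, or $(y',-1)$. In the first case, its inner products with $w^0$ and $w^y$ both have the sign of $b(y')$. In the second case, they are
\[
\kappa\big(3s(b(y')-q)-\tfrac12\big)\quad\text{and}\quad\kappa\big(3s(b(y')-q)+y\cdot y'-y\cdot y+\tfrac12\big).
\]
These have different signs only if $b(y')=q$ and $y\cdot y'=y\cdot y$. Then $y'$ agrees with $y$ on the support of $y$, and $b(y'-y)=0$ forces $y'=y$. In every case the inner products have absolute value at least $\kappa/2$.

Consider a honeynet with at most $2^{s^2}$ targets. Except with probability $2^{s^2}e^{-\kappa/2}\le2^{-s}$, each of these attackers chooses uniformly among the copies of his best vector. Let $z$ be the best vector for $w^0$. It is also best for $w^y$ unless $z+(y,-1)$ is a binary vector. This holds for at most one $y\in Y$, because $b$ is injective on $\{0,1\}^s$.

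Draw $y$ uniformly from $Y$ and couple the runs of the learner against $w^0$ and $w^y$. The first run is independent of $y$, so each attack separates the runs with probability at most $1/|Y|+2^{-s}\le2^{1-s/2}$. On two targets with difference $(y,-1)$, the two attack distributions have $L^1$ distance above $1$. No predictor is accurate for both, so at least $2^{s/2}/4=W^{1/2-o(1)}$ attacks are needed. \qed
\end{proof}

\section{Related Work}

\paragraph{Learning in deception and security games}
The model and the plan of learning uniformly before optimizing come from Shi et al.~\cite{shi}, who build on Haghtalab et al.~\cite{haghtalab}. Both papers treat a single behavior model. For that case, the method of~\cite{shi} uses far fewer configurations than ours and approximates the score itself. Bayesian Stackelberg games allow several types, which are classically known to the defender~\cite{paruchuri}. Bollini et al.~\cite{bollini} study best-responding followers of unknown types in normal-form games.

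\paragraph{Mixtures of logit models}
Our population is the latent-class logit model of marketing and econometrics~\cite{kamakura,mcfadden}. Its learning theory has mostly concerned an explicit list of items. There are algorithms for two components~\cite{ckt,tang}, and for more components under nondegeneracy conditions with several observations per user~\cite{oh,hu}. Chierichetti et al.~\cite{chierichetti} learn a single logit model on all slates. In FDP the list would contain at least $2^m$ items.

With features, Sun et al.~\cite{sun} estimate the span of a mixture of linear classifiers. Gandikota et al.~\cite{gandikota} recover sparse classifiers from queries under a condition on their supports. Diakonikolas and Kane~\cite{dk} learn positive combinations of $k$ activations in time polynomial in $k$ and the dimension. Their error is an average over Gaussian inputs, and the construction in Theorem~\ref{thm:lower}(b) shows why small average error is not enough for planning. We know of no earlier uniform guarantee for logit mixtures that is polynomial in $k$, $m$ and $1/\epsilon$ without assumptions on how the components are arranged.

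\paragraph{Techniques}
Growing a table of prefixes from counterexamples goes back to Angluin~\cite{angluin}, and predictors that may abstain were formalized by Li et al.~\cite{kwik}. Barycentric spanners~\cite{awerbuch} have been applied to mixtures by Chen and Moitra~\cite{chenmoitra} and to low-rank sequence models by Liu and Moitra~\cite{liumoitra}. The closest algorithmic precedent is the work of Golowich et al.~\cite{golowich} on language models. They also solve for all coefficients along a sequence in one program and bound the growth of the basis by a potential. The principle that a positive semidefinite moment matrix of low rank determines further moments underlies the flat extension theorem~\cite{curto}. The exponential race is classical as well~\cite{yellott,caron}. Our contribution is to show that race densities make these tools apply to logit mixtures: their inner products can be measured from single anonymous choices, and configurations are built from them by contractions.

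Parts (a) and (b) of Theorem~\ref{thm:lower} adapt moment matching along a hidden direction~\cite{moitravaliant,dks}. Part (c) is modeled on additive orders with exponentially many flippable pairs~\cite{chevyrev}.

\section{Discussion}

We close with some remarks on the scope of these results.
First, our polynomials have high degree. The theorems settle which resources are polynomial, and they do not yet give a practical procedure. The optimal exponents remain open.

Second, the NP oracle in Theorem~\ref{thm:main}(b) is used only to find configurations on which the predictor fails. Theorem~\ref{thm:hard} shows that planning is NP-hard in any case. We do not know whether the uniform predictor alone can be constructed in polynomial time.

Third, the learner relies on the logit response to duplicated honeypots. Two identical targets must together draw twice the score of one. This is a consequence of the FDP model, and Theorem~\ref{thm:poison} tolerates only small departures from it.

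Finally, the population is fixed and its scores factor across features. Attackers who revise their beliefs as they encounter deception, and score functions with general interactions between features, are outside our analysis.

\end{document}
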